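\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title[Critical exponents in the Asymmetric Colonel Blotto game]{Critical Exponents in the Asymmetric Colonel Blotto Game with Three Battlefields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the phase changes of the Asymmetric Colonel Blotto game, in which each player's allocation must be nondecreasing across the battlefields. With two battlefields, the value is a step function of the ratio $t$ of the two forces. We show that with three battlefields there are also continuous phase changes, and we find the exact order of two of them. At $t=\frac56$ the stronger player's value is $\frac23$. It falls by an amount of order $\epsilon^\alpha$ at $t=\frac56+\epsilon$ and rises by an amount of order $\epsilon^\beta$ at $t=\frac56-\epsilon$, where $\alpha\in(\frac23,0.68)$ and $\beta\in(1.7,1.75)$ solve two extremal problems for $3\times3$ matrices. At $t=\frac{30}{47}+\epsilon$ the value lies below $\frac56$ by an amount of order $1/\log(1/\epsilon)$. At $t=\frac{30}{47}$ itself, with draws split equally, the game has a value but no Nash equilibrium.
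\end{abstract}
\maketitle

\section{Introduction}
In this section we recall what is known about the game and describe our question.

In the Colonel Blotto game of Borel~\cite{Bor53}, players $A$ and $B$ secretly split their forces among $n$ battlefields, and each battlefield goes to whoever sent more to it. Gross and Wagner~\cite{GW50} solved the case of two battlefields, and Roberson~\cite{Rob06} studied unequal forces on $n$ battlefields. If $n=3$ and the forces are $1$ and $t\in[\frac23,1]$, the stronger player wins an expected proportion $1-\frac t2$ of the battlefields.

Rubinstein-Salzedo and Zhu~\cite{RZ17} introduced the Asymmetric Colonel Blotto game, in which allocations must be nondecreasing. Write $W_n(t)$ for its value to the stronger player. They prove that $W_2$ is a step function. They also prove that $W_3$ equals $1$ on $(0,\frac6{11})$, $\frac89$ on $[\frac6{11},\frac{18}{31})$, $\frac56$ on $(\frac35,\frac{30}{47})$ and $\frac12$ at $t=1$, and they check by computer that $W_3(\frac23)\le\frac45$ and $W_3(\frac56)\ge\frac23$. They ask where the phase changes of $W_3$ are and whether Nash equilibria always exist. Their simulations suggest that $W_3$ can be continuous at a point without being differentiable there.

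We ask a question that seems not to have been considered: when a phase change is not a jump, how fast does the value move? Every constraint in the game is linear, so one might expect a corner. The two phase changes that we analyze are quite different from corners.

In Section~\ref{sec:model}, we show that the game has a value whenever the forces are unequal.

In Section~\ref{sec:power}, we prove our main result. We show that $W_3(\frac56)=\frac23$ and that, as $\epsilon\downarrow0$,
\[
\tfrac23-W_3\left(\tfrac56+\epsilon\right)\asymp\epsilon^{\alpha},\qquad
W_3\left(\tfrac56-\epsilon\right)-\tfrac23\asymp\epsilon^{\beta}.
\]
Here $\asymp$ means that the ratio of the two sides stays between two positive constants. The exponents are given exactly in Definition~\ref{def:exp}; numerically, $\alpha\approx0.67$ and $\beta\approx1.72$.

In Section~\ref{sec:log}, we show that $W_3$ has a logarithmic singularity at $t=\frac{30}{47}$, and that the game at this ratio has no Nash equilibrium. This answers the existence question of~\cite{RZ17} in the negative. Section~\ref{sec:open} lists some questions that remain.

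Two earlier examples are close in spirit. Sion and Wolfe~\cite{SW57} gave a Blotto game with a head start that has no value. Bolte, Gaubert and Vigeral~\cite{BGV15} gave a semialgebraic family of games whose value, $z/(2\log(1+z))$, is not semialgebraic in the parameter $z$. We know of no earlier Blotto game whose value has been shown to have exponents like $\alpha$ and $\beta$.

\section{The model}\label{sec:model}
In this section we fix notation and prove that the value exists. The game is the one defined in~\cite{RZ17}.

\subsection{Players and strategies}
An \emph{allocation} of force $X$ is a vector $x$ with $0\le x_1\le\dots\le x_n$ and $\sum_jx_j=X$. In the game $ACB(X_A,X_B,n)$, player $A$ picks an allocation $x$ of force $X_A$ while player $B$ picks an allocation $y$ of force $X_B$. The \emph{score} of $B$ is
\[
S(x,y)=\#\{j:y_j>x_j\}+\tfrac12\#\{j:y_j=x_j\}.
\]
The payoffs are $S/n$ to $B$ and $1-S/n$ to $A$.

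A \emph{strategy} is a random allocation. A strategy of $A$ \emph{holds $B$ to $v$} if $\E\, S(x,y)\le v$ for every allocation $y$ of $B$. When we construct strategies we may leave some of $A$'s force unused, since adding it to the last battlefield cannot raise the score.

\subsection{The value}
Draws make the payoff discontinuous, so the existence of a value needs proof. Bichler and Ghosh~\cite[Lemma~5.3]{BG26} prove it for the classical game by perturbing the stronger player's allocations. The same idea works here, with perturbations that respect the order.

\begin{theorem}\label{thm:value}
If $n\ge2$ and $0<t<1$, then $ACB(1,t,n)$ has a value.
\end{theorem}

\begin{proof}
Fix an allocation $x$ of $A$. We choose a nonempty proper set $I$ of battlefields as follows. If $x$ takes at least two positive values, fix two of them, select one by a fair coin, and let $I$ be the set on which $x$ takes the selected value. Otherwise $x=(0,\dots,0,\frac1k,\dots,\frac1k)$, and we let $I=\{n-k+1\}$. Now remove a total of $\epsilon U$ evenly from $I$ and spread it evenly over the other battlefields, where $U$ is uniform on $(0,1)$. For small $\epsilon$, this is a strategy with atomless marginals.

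Fix $y$ and let $\epsilon\to0$. Only the drawn battlefields are affected in the limit. In the first case, $A$ wins each of them with probability at least $\frac12$. In the second case, $A$ wins all of them, because $y_{n-k+1}\le\frac tk<\frac1k$. By bounded convergence, against any fixed strategy of $B$, player $A$ can approach the supremum of her payoff within the convex set $\mathcal A$ of strategies with atomless marginals.

Fan's minimax theorem~\cite{Fan53} gives $\min_{\mathcal B}\sup_{\mathcal A}=\sup_{\mathcal A}\min_{\mathcal B}$ for any function on a product $\mathcal A\times\mathcal B$ of convex sets that is affine in each variable, provided that $\mathcal B$ is compact Hausdorff and the function is continuous in the second variable. This applies to $A$'s payoff, with $\mathcal B$ the set of $B$'s strategies in the weak topology. The left side is the upper value of the game, and the right side is at most its lower value.
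\end{proof}

Thus $W_n(t)$ is defined whether or not there is an equilibrium. A strategy is \emph{optimal} if it guarantees the value. Both strategies in a Nash equilibrium are optimal.

\subsection{Normalization}
From now on $n=3$, and we scale $B$'s force to $30$. For $X>30$, put
\[
V(X)=3\left(1-W_3(30/X)\right).
\]
By Theorem~\ref{thm:value}, $V(X)$ is the infimum of the numbers to which $A$ can hold $B$ with force $X$. It is nonincreasing in $X$. Every allocation of $B$ satisfies $y_1\le10$, $y_2\le15$, $y_3\le30$, and
\begin{equation}\label{eq:pairs}
y_2+y_3\le30,\qquad y_1+2y_2\le30,\qquad 2y_1+y_3\le30.
\end{equation}
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\section{Payoffs of the game $ACB(1,t,3)$ near $t=\frac56$}\label{sec:power}
In this section we define the two exponents and prove that they govern $W_3$ near $\frac56$. Throughout, let
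\[
\lambda=(1,2,8),\qquad\kappa=(4,8,2).
\]

\begin{definition}\label{def:exp}
Let $M$ be a nonnegative $3\times3$ matrix with zero diagonal.
\begin{enumerate}
\item For $0<p<1$, we call $M$ \emph{$p$-admissible} if $\sum_jM_{ij}=\lambda_i$ for all $i$ and $\sum_iM_{ij}^p\ge\kappa_j^p$ for all $j$.
\item For $p>1$, we call $M$ \emph{$p$-admissible} if $\sum_iM_{ij}=\kappa_j$ for all $j$ and $\sum_jM_{ij}^p\le\lambda_i^p$ for all $i$.
\end{enumerate}
Let $\alpha$ be the largest $p<1$, and $\beta$ the smallest $p>1$, for which there is a $p$-admissible matrix.
\end{definition}

\begin{theorem}\label{thm:main}
The numbers $\alpha$ and $\beta$ exist, with $\frac23<\alpha<0.68$ and $1.7<\beta<1.75$.
\begin{enumerate}
\item $W_3(\frac56)=\frac23$, and the pure strategy $(\frac16,\frac13,\frac12)$ is the only optimal strategy of $A$ in $ACB(1,\frac56,3)$.
\item As $\epsilon\downarrow0$,
\[
\tfrac23-W_3\left(\tfrac56+\epsilon\right)\asymp\epsilon^{\alpha}\qquad\text{and}\qquad
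W_3\left(\tfrac56-\epsilon\right)-\tfrac23\asymp\epsilon^{\beta}.
\]
\end{enumerate}
\end{theorem}

In our normalization, $A$ has force $36+\eta$ with $|\eta|$ small, and the strategy in part (1) is $x^*=(6,12,18)$. We write $A$'s allocation as $x=x^*+u$. We denote the positive and negative parts of $u_i$ by $u_i^+$ and $u_i^-$, and we put $|u|=\sum_i|u_i|$.

Before the proof, let us explain informally where the exponents come from. The point $x^*$ satisfies all three inequalities in~\eqref{eq:pairs} with equality, so $B$ is on the verge of winning any two battlefields. If $A$ sometimes lowers battlefield $i$ by $\lambda_is$, she can protect herself by raising each other battlefield $j$ by $\kappa_js$ equally often. Her budget, on the other hand, ties raises to cuts within a single allocation, and $M_{ij}$ records how much she moves from $i$ to $j$. Splitting a move between two battlefields produces deviations that are smaller but more frequent, and these need protection in turn. The result is a cascade of deviations at all sizes from $|\eta|$ to $1$. If the size has a Pareto tail of index $p$, then probabilities add like $p$th powers, which leads to Definition~\ref{def:exp}. The change in the value is the mass $|\eta|^p$ at which the cascade is cut off. Tail indices are determined by a similar balance of $p$th powers in the theory of the smoothing transformation~\cite{DL83}, although we use no result from that theory.

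\subsection{The extremal matrices}

\begin{lemma}\label{lem:matrix}
The numbers $\alpha$ and $\beta$ exist and lie in the intervals stated in Theorem~\ref{thm:main}. For each $p\in\{\alpha,\beta\}$, there are $k_1,k_2,k_3>0$ with sum $1$ such that the matrix with off-diagonal entries
\begin{align*}
M_{ij}&=k_jr_{ij},\quad\text{where } r_{ij}=\frac{\lambda_i}{1-k_i}&&(p=\alpha),\\
M_{ij}&=k_ir_{ij},\quad\text{where } r_{ij}=\frac{\kappa_j}{1-k_j}&&(p=\beta)
\end{align*}
is $p$-admissible, with equality in all three inequalities.
\end{lemma}

\begin{proof}
Put $(a,b)=(\kappa,\lambda)$ if $p<1$, and $(a,b)=(\lambda,\kappa)$ if $p>1$. In both cases $\sum_{i\ne j}a_i>b_j$ for every $j$. For $k$ in the open probability simplex, define
\[
F(p,k)=\sum_ia_i^pk_i^{1-p}-\sum_jb_j^p(1-k_j)^{1-p},\qquad D(p)=\inf_k\,(p-1)F(p,k).
\]
For $z_i\ge0$ and $p>1$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
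\sum_{i\ne j}z_i^pk_i^{1-p}\ge\Big(\sum_{i\ne j}z_i\Big)^p(1-k_j)^{1-p},
\end{equation}
and the reverse holds for $p<1$. Apply this to the columns of a $p$-admissible matrix if $p>1$, or to its rows if $p<1$, and add. We find that \emph{if a $p$-admissible matrix exists, then $(p-1)F(p,k)\ge0$ for all $k$}. The inequality is strict if those in Definition~\ref{def:exp} are strict.

Next we check that the infimum is attained and that $D$ is continuous. Let $p>1$. Near the vertex $k_j=1$, inequality~\eqref{eq:holder} gives
\[
F(p,k)\ge\Big(\big(\textstyle\sum_{i\ne j}a_i\big)^p-b_j^p\Big)(1-k_j)^{1-p}-O(1).
\]
Near any other boundary point, the first sum in $F$ blows up and the second is bounded. So $F\to\infty$ at the boundary, locally uniformly in $p$.

Let $p<1$. Then $F$ extends continuously to the closed simplex, and its maximum is not on the boundary. Indeed, at a boundary point other than a vertex, raising the zero coordinate to $h$ gains a positive multiple of $h^{1-p}$ and loses $O(h)$. At the vertex $k_j=1$, moving mass $h$ to the other two coordinates in proportion to the $a_i$ gains $\big((\sum_{i\ne j}a_i)^p-b_j^p\big)h^{1-p}-O(h)$.

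Now consider the matrices
\[
\begin{pmatrix}0&0.65&0.35\\0.85&0&1.15\\2.12&5.88&0\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}0&0.8&0.5\\1.17&0&1.5\\2.83&7.2&0\end{pmatrix}.
\]
The following values are rounded. In the first matrix, the column sums of the $\frac23$th powers are $2.548$, $4.008$, $1.594$, which exceed $2.520$, $4$, $1.587$. In the second, the row sums of the $\frac74$th powers are $0.974$, $3.349$, $37.82$, which are below $1$, $3.364$, $38.05$. Hence $D(\frac23)>0$ and $D(1.75)>0$. On the other hand,
\begin{align*}
F\big(0.68,(0.20,0.53,0.27)\big)&\approx5.944-5.908>0,\\
F\big(1.7,(0.08,0.25,0.67)\big)&\approx59.83-60.20<0,
\end{align*}
so $D(0.68)<0$ and $D(1.7)<0$. Thus $D$ has a zero in each of the two intervals.

Let $p$ be such a zero, let $k$ attain the infimum, and put $\rho_j=b_j/(1-k_j)$. By the Lagrange condition, $(a_i/k_i)^p+\rho_i^p$ has the same value $\Lambda$ for all $i$. Then $0=F(p,k)=\Lambda-\sum_j\rho_j^p$, so
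\[
\sum_{j\ne i}(k_i\rho_j)^p=a_i^p\qquad\text{and}\qquad\sum_{i\ne j}k_i\rho_j=b_j.
\]
The matrix with off-diagonal entries $k_i\rho_j$, transposed if $p<1$, has the required form.

Finally, if $q$ lies strictly between $p$ and $1$, then
\[
(q-1)F(q,k)=(q-1)\sum_ik_i\Big[\Big(\sum_{j\ne i}\rho_j^p\Big)^{q/p}-\sum_{j\ne i}\rho_j^q\Big]<0.
\]
So no $q$-admissible matrix exists, and $p$ is $\alpha$ or $\beta$.
\end{proof}

For each of the two exponents, we fix $k$, $r_{ij}$ and $M$ as in Lemma~\ref{lem:matrix}, and we put $\mu_{ij}=M_{ij}r_{ij}^{p-1}$ for $i\ne j$. The next lemma will ensure that the weights in $B$'s response are nonnegative.

\begin{lemma}\label{lem:signs}
For both exponents, $M_{23},M_{31}\ge M_{12}$ and $\mu_{23},\mu_{31}\ge\mu_{12}$.
\end{lemma}

\begin{proof}
The product form of $M$ gives
\begin{equation}\label{eq:cycle}
M_{12}M_{23}M_{31}=M_{13}M_{21}M_{32}.
\end{equation}
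Note also that $\mu_{31}-\mu_{12}$ is the third row sum of $\mu$ minus its second column sum, and that $\mu_{23}-\mu_{12}$ is the third column sum minus the first row sum.

\emph{The case $p=\beta$.} Since $M_{ij}\le\lambda_i$, we have $M_{12}\le1$, $M_{23}=2-M_{13}\ge1$ and $M_{31}=4-M_{21}\ge2$. The row sums of $\mu$ are $\lambda_i^pk_i^{1-p}$, and its column sums are $\kappa_j^p(1-k_j)^{1-p}$. Hence
\[
\mu_{31}-\mu_{12}=8^p\big(k_3^{1-p}-(k_1+k_3)^{1-p}\big)>0,\qquad
\mu_{23}-\mu_{12}=k_1^{1-p}\big(2M_{13}^{p-1}-1\big).
\]
Suppose that $M_{13}\le0.4$, so that $M_{23}\ge1.6$. Since $0.8^p+0.4^p<1$, the first row gives $M_{12}>0.8$, and so $M_{32}<7.2$. Since $1.2^p+1.6^p\ge2^p$, the second row gives $M_{21}\le1.2$, and so $M_{31}\ge2.8$. The left side of~\eqref{eq:cycle} then exceeds $3.5$ and the right side is below $3.5$, a contradiction. Thus $2M_{13}^{p-1}>2\cdot0.4^{3/4}>1$.

\emph{The case $p=\alpha$.} The row sums of $\mu$ are $\lambda_i^p(1-k_i)^{1-p}$, and its column sums are $\kappa_j^pk_j^{1-p}$. Hence
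\[
\mu_{31}-\mu_{12}=8^p\big((k_1+k_2)^{1-p}-k_2^{1-p}\big)>0,\qquad
\mu_{23}-\mu_{12}=(1-k_1)^{1-p}\big(2^pM_{13}^{1-p}-1\big).
\]
Suppose that $M_{13}\le\frac14$, so that $M_{12}\ge\frac34$. Since $1+4^{-p}<2^p$, the third column gives $M_{23}>1$, and so $M_{21}<1$. Since $6^p+(\frac34)^p>8^p$ for $p\le0.68$, the second column gives $M_{32}<6$, and so $M_{31}>2$. The left side of~\eqref{eq:cycle} then exceeds $\frac32$ and the right side is below $\frac32$, a contradiction. Thus $M_{13}>\frac14$, and $2^pM_{13}^{1-p}>2^{3p-2}>1$.

It remains to compare the entries of $M$. We have $M_{12}^p+M_{13}^p\le2^{1-p}<2^p=M_{23}^p+M_{13}^p$, and $M_{31}^p\ge4^p-2^p>0.9>(\frac34)^p>M_{12}^p$.
\end{proof}

\subsection{The game at $t=\frac56$}
Define the \emph{level} of an allocation $y$ of $B$ by
\[
\ell(y)=\max_j\frac{(y_j-x_j^*)^+}{\kappa_j}.
\]

\begin{lemma}\label{lem:level}
If $y$ is an allocation of $B$ with $y_j=x_j^*+\kappa_js$ and $s\ge0$, then $y_i\le x_i^*-\lambda_is$ for both $i\ne j$.
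\end{lemma}

\begin{proof}
With $v=y-x^*$, the inequalities~\eqref{eq:pairs} read $v_2+v_3\le0$, $v_1+2v_2\le0$ and $2v_1+v_3\le0$. If $v_1=4s$, then $v_2\le-2s$ and $v_3\le-8s$. If $v_2=8s$, then $v_1\le-16s$ and $v_3\le-8s$. If $v_3=2s$, then $v_1\le-s$ and $v_2\le-2s$.
\end{proof}

For every pair $(i,j)$ except $(1,2)$, player $B$ can attain equality in Lemma~\ref{lem:level}, using the allocations $y^{ij}(s)$ below.
\[
\begin{array}{c|c|c|c}
(i,j)&y^{ij}(s)&\text{range}&\text{weight}\\\hline
(1,3)&(6-s,\ 6-s,\ 18+2s)&0<s\le6&20\\
(2,3)&(0,\ 12-2s,\ 18+2s)&0<s\le6&16\\
(2,1)&(6+4s,\ 12-2s,\ 12-2s)&0<s\le1&22\\
(3,1)&(6+4s,\ 6+4s,\ 18-8s)&0<s\le1&40\\
(3,2)&(0,\ 12+8s,\ 18-8s)&0<s\le3/8&152
\end{array}
\]
Put $s_0=\frac38$. Let $\nu$ be the finite measure on these five segments whose density with respect to $ds$ is the listed weight. Define
\[
\Phi(x)=\int\big(\#\{j:y_j>x_j\}-1\big)\,d\nu(y).
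\]

\begin{lemma}\label{lem:phi}
Every allocation $x=x^*+u$ of force $36+\eta$ satisfies $\Phi(x)\ge c|u|-C|\eta|$.
\end{lemma}

\begin{proof}
On $(0,\infty)$, the three marginals of $\nu$ have the following densities, which vanish outside the listed intervals:
\begin{align*}
d_1&=20\text{ on }(0,6),\quad15.5\text{ on }(6,10);\\
d_2&=28\text{ on }(0,6),\quad18\text{ on }(6,10),\quad19\text{ on }(10,15);\\
d_3&=16\text{ on }(10,12),\quad5\text{ on }(12,15),\quad24\text{ on }(15,18),\quad18\text{ on }(18,30).
\end{align*}
Lemma~\ref{lem:level} gives $\Phi(x^*)=0$, so $\Phi(x)=\sum_j\int_{x_j}^{x_j^*}d_j$. We first show that $\Phi(x)>0$ when $\eta=0$ and $x\ne x^*$.

Suppose that $x_3\ge15$. Lowering battlefields $1$, $2$, $3$ from $x^*$ adds to $\Phi$ an average of $20$, more than $18$, and $24$ per unit, respectively. Raising them subtracts at most $15.5$, $19$ and $18$ per unit. Each rate in the first list exceeds the rates of the other two battlefields in the second list. The total amounts raised and lowered are equal, so $\Phi(x)>0$.

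Otherwise, $x=(6+2e+h,\,15-e-h,\,15-e)$ with $0<e\le3$ and $h\ge0$. Then
\begin{align*}
\Phi(x)&\ge-15.5\min(2e+h,4)+(-57+19e+18h)+(72+5e)\\
&\ge15+24e-31\min(e,2)\ \ge\ 1.
\end{align*}

The function $\Phi$ is continuous, and near $x^*$ it is positively homogeneous of degree $1$ in $u$. By compactness, $\Phi(x)\ge c|u|$ when $\eta=0$. For general $\eta$, rescaling $x$ to force $36$ moves it by $|\eta|$, and $\Phi$ is Lipschitz.
\end{proof}

\begin{lemma}\label{lem:tail}
Suppose that a strategy of force $36+\eta$ holds $B$ to $1+w$. Then, for $0\le r\le s_0$,
\[
\E\big[|u|;\,|u|>r\big]\le C(r+|\eta|)\,\PP(|u|>r)+Cw^+.
\]
\end{lemma}

\begin{proof}
Define $\Phi_r$ like $\Phi$, but using only the part of $\nu$ with $s>r$. The hypothesis gives $\E\,\Phi_r(x)\le Cw^+$. If $|u|\le r$, then by Lemma~\ref{lem:level} each $y^{ij}(s)$ with $s>r$ beats $x$ on exactly one battlefield, so $\Phi_r(x)=0$. If $|u|>r$, then $\Phi_r(x)\ge\Phi(x)-Cr\ge c|u|-C(r+|\eta|)$. Take expectations.
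\end{proof}

\subsection{Strategies for $A$}
The following observation reduces $B$'s options to a single parameter.

\begin{lemma}\label{lem:local}
Suppose that a strategy of $A$ always has $\max_i|u_i|\le1$. Let $y$ be an allocation of $B$, and let $s=\ell(y)$. Then, for some $i\ne j$,
\[
\E\, S(x,y)\le1+\PP(u_i\le-\lambda_is)-\PP(u_j>\kappa_js).
\]
\end{lemma}

\begin{proof}
The coordinates of $y-x^*$ add up to $-6$, so one of them is at most $-2$. Player $B$ always loses that battlefield. By Lemma~\ref{lem:level}, or trivially if $s=0$, the other two can be labeled so that $y_i\le x_i^*-\lambda_is$ and $y_j\le x_j^*+\kappa_js$.
\end{proof}

Note that $x^*+u$ is nonnegative and nondecreasing whenever $\max_i|u_i|\le1$.

\begin{lemma}\label{lem:Aalpha}
For small $\epsilon>0$, we have $V(36-\epsilon)\le1+C\epsilon^\alpha$.
\end{lemma}

\begin{proof}
Use the matrix for $\alpha$. Put $m_{ij}=M_{ij}/\kappa_j$, so that $\sum_im_{ij}^\alpha=1$. Let $m=\max m_{ij}<1$ and $\tau=\epsilon/(1-m)$. Choose a battlefield $i$ uniformly, and independently choose $R>0$ with $\PP(R>r)=(1+r)^{-\alpha}$. Set
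\[
u_i=-\lambda_i(R+1-m)\tau,\qquad u_j=M_{ij}R\tau\quad(j\ne i).
\]
The coordinates of $u$ add up to $-\lambda_i\epsilon\le-\epsilon$. For any battlefields $i,j$ and any $r\ge0$,
\begin{align*}
3\,\PP(u_i\le-\lambda_i\tau r)&\le(m+r)^{-\alpha},\\
3\,\PP(u_j>\kappa_j\tau r)&=\sum_{l\ne j}m_{lj}^\alpha(m_{lj}+r)^{-\alpha}\ge(m+r)^{-\alpha}.
\end{align*}
Whenever $\max_i|u_i|>1$, replace $u$ by $(0,0,-\epsilon)$. This happens with probability at most $C\epsilon^\alpha$, so Lemma~\ref{lem:local} finishes the proof.
\end{proof}

To hold $B$ strictly below $1$, player $A$ must also do something about allocations of high level. A fixed finite set of allocations is enough for this.

\begin{lemma}\label{lem:outer}
For every $\sigma\in(0,1)$, there is a finitely supported positive measure $Q$ on allocations of force $36$ such that $\int(S(x,y)-1)\,dQ(x)\le-1$ whenever $\ell(y)\ge\sigma$.
\end{lemma}

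\begin{proof}
Consider the vectors
\begin{align*}
x^1(s)&=\left(6+4s,\ 12-\tfrac45s,\ 18-\tfrac{16}5s\right),\\
x^2(s)&=\left(6-\tfrac89s,\ 12+8s,\ 18-\tfrac{64}9s\right),\\
x^3(s)&=\left(6-\tfrac23s,\ 12-\tfrac43s,\ 18+2s\right).
\end{align*}
The vector $x^j(s)$ raises battlefield $j$ by $\kappa_js$, and it lowers each other battlefield $i$ by at most $\frac89\lambda_is$. A level attained on battlefield $1$, $2$ or $3$ is at most $1$, $\frac38$ or $6$, respectively. One checks that $x^j(s)$ is an allocation for $s$ up to $1.05$ times the corresponding bound.

Put $h_l=6\cdot1.05^{-l}$ for $0\le l\le L$, where $h_L\le\sigma$. Let $\mathcal F_l$ consist of those $x^j(1.05h_l)$ that are allocations. Since $\frac89\cdot1.05<1$, Lemma~\ref{lem:level} gives two facts:
\begin{itemize}
\item if $\ell(y)\ge h_l$, then $S(x,y)\le1$ for every $x\in\mathcal F_l$;
\item if $h_l\le\ell(y)<1.05h_l$, then $S(x,y)=0$ for some $x\in\mathcal F_l$.
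\end{itemize}
Give each member of $\mathcal F_l$ mass $7^l$. If $h_l\le\ell(y)<1.05h_l$, the integral is at most $-7^l+6\sum_{l'<l}7^{l'}=-1$.
\end{proof}

\begin{lemma}\label{lem:Abeta}
For small $\eta>0$, we have $V(36+\eta)\le1-c\eta^\beta$.
\end{lemma}

\begin{proof}
Use the matrix for $\beta$. Put $m_{ij}=M_{ij}/\lambda_i$, so that $\sum_jm_{ij}^\beta=1$. Let $\sigma=\frac18\min_{i\ne j}m_{ij}$, $\tau=\eta/10$ and $\theta=(8\tau)^\beta$. Choose a battlefield $j$ uniformly, and independently choose $R\in[1,\frac1{8\tau}]$ with $\PP(R>r)=(r^{-\beta}-\theta)/(1-\theta)$ on this interval. Set
\[
u_j=\kappa_jR\tau,\qquad u_i=(\lambda_i-M_{ij}R)\tau\quad(i\ne j).
\]
The coordinates of $u$ add up to at most $10\tau=\eta$, and each has absolute value at most $1$. Call this strategy $P$.

Let $r\ge0$ and $z=\max(r,1)^{-\beta}$. For any battlefields $i,j$,
\begin{align*}
3(1-\theta)\,\PP(u_i\le-\lambda_i\tau r)&\le\sum_{l\ne i}\big(m_{il}^\beta z-\theta\big)^+,\\
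3(1-\theta)\,\PP(u_j>\kappa_j\tau r)&\ge(z-\theta)^+.
\end{align*}
The first right side never exceeds the second. If $\tau r\le\sigma$ and $\tau\le\sigma$, they equal $z-2\theta$ and $z-\theta$. By Lemma~\ref{lem:local}, the expected score against $P$ is at most $1$ for every $y$, and at most $1-\theta/3$ when $\ell(y)\le\sigma$.

Take $Q$ from Lemma~\ref{lem:outer}. Its total mass $|Q|$ does not depend on $\eta$. Integrate $S-1$ against the measure $P+\frac{\theta}{12|Q|}Q$. The result is at most $-\theta/3+\theta/6$ if $\ell(y)\le\sigma$, and at most $-\theta/(12|Q|)$ otherwise. Normalizing this measure gives the required strategy.
\end{proof}

\subsection{Responses for $B$}
We now show that $A$ cannot do better. Player $B$ will again use the five segments $y^{ij}$, with densities adapted to $M$.

Fix $p\in\{\alpha,\beta\}$. Call a function $\varphi\in C^1[0,\infty)$ a \emph{test function} if $\varphi(0)=0$, $\varphi'>0$ on $(0,\infty)$, and
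\[
\varphi'(zs)/\varphi'(s)\text{ lies between $1$ and }z^{p-1}\qquad\text{for all }z,s>0.
\]
A test function is concave if $p=\alpha$ and convex if $p=\beta$. By integration,
\begin{equation}\label{eq:scale}
\varphi(zs)\text{ lies between }z\varphi(s)\text{ and }z^p\varphi(s).
\end{equation}
Given a test function, define
\begin{gather*}
\psi_{ij}(s)=\frac{M_{ij}}{r_{ij}}\varphi(r_{ij}s),\qquad Z=\sum_{i\ne j}\psi_{ij}(s_0),\\
\Psi(u)=\sum_{i\ne j}\Big[\psi_{ij}\big(u_i^-/\lambda_i\big)-\psi_{ij}\big(u_j^+/\kappa_j\big)\Big].
\end{gather*}

\begin{lemma}\label{lem:test}
If a strategy of $A$ holds $B$ to $1+w$, then
\[
\E\big[\Psi(u);\,|u|\le s_0\big]\le Z\big(w+\PP(|u|>s_0)\big).
\]
\end{lemma}

\begin{proof}
Let $(i,j)\ne(1,2)$ and $0<s\le s_0$. Counting only the wins of $y^{ij}(s)$ on battlefields $i$ and $j$, we get
\begin{equation}\label{eq:probe}
\PP(u_i^-/\lambda_i>s)-\PP(u_j^+/\kappa_j\ge s)\le w.
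\end{equation}
To make up for the missing pair, put
\[
\chi_{ij}=\begin{cases}\psi_{ij}-\psi_{12}&(i,j)=(1,2),(2,3),(3,1),\\ \psi_{ij}+\psi_{12}&(i,j)=(1,3),(2,1),(3,2).\end{cases}
\]
Then $\chi$ has the same row sums and column sums as $\psi$, and $\chi_{12}=0$. The ratio $\psi_{ij}'/\psi_{12}'$ lies between $M_{ij}/M_{12}$ and $\mu_{ij}/\mu_{12}$. So every $\chi_{ij}$ is nondecreasing, by Lemma~\ref{lem:signs}. Integrate~\eqref{eq:probe} against $d\chi_{ij}$ over $(0,s_0)$ and add, to obtain
\[
\E\sum_{i\ne j}\Big[\psi_{ij}\big(\min(u_i^-/\lambda_i,s_0)\big)-\psi_{ij}\big(\min(u_j^+/\kappa_j,s_0)\big)\Big]\le Zw.
\]
The sum equals $\Psi(u)$ when $|u|\le s_0$, and it is always at least $-Z$.
\end{proof}

\begin{lemma}\label{lem:jensen}
Let $a,b\in[0,\infty)^3$ have disjoint supports and equal sums. Then
\[
J(a,b)=\sum_ik_i\,\varphi\Big(\frac{a_i}{k_i}\Big)-\sum_j(1-k_j)\,\varphi\Big(\frac{b_j}{1-k_j}\Big)
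\]
is nonnegative if $p=\beta$ and nonpositive if $p=\alpha$.
\end{lemma}

\begin{proof}
We may assume that the common sum $T$ is positive. Let $K$ be the sum of the $k_i$ over the support of $a$, and suppose that $\varphi$ is convex. By Jensen's inequality, the first sum is at least $K\varphi(T/K)$. If $b_j>0$, then $b_j/(1-k_j)\le T/K$. Since $\varphi(s)/s$ is nondecreasing, the $j$th term of the second sum is at most $(b_j/T)K\varphi(T/K)$. Add over $j$. For concave $\varphi$, apply the same argument to $-\varphi$.
\end{proof}

\begin{lemma}\label{lem:Balpha}
For small $\epsilon>0$, we have $V(36-\epsilon)\ge1+c\epsilon^\alpha$.
\end{lemma}

\begin{proof}
Take $p=\alpha$ and the test function $\varphi(s)=(s+\epsilon)^\alpha-\epsilon^\alpha$. Then $Z\le C$. We claim that
\begin{equation}\label{eq:gap}
\Psi(u)\ge c\epsilon^\alpha\qquad\text{whenever }u_1+u_2+u_3=-\epsilon.
\end{equation}
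By scaling, it suffices to prove this for $\epsilon=1$. From the form of $M$,
\[
\Psi(u)=-J(u^+,u^-)+\sum_jk_j\Delta_j\Big(\frac{u_j^+}{k_j}\Big),\qquad
\Delta_j(s)=\varphi(s)-\sum_{i\ne j}\varphi\Big(\frac{M_{ij}}{\kappa_j}s\Big).
\]
The sum of $u^-$ exceeds the sum of $u^+$, and $\varphi$ is strictly increasing, so Lemma~\ref{lem:jensen} gives $-J(u^+,u^-)>0$. Since $\sum_i(M_{ij}/\kappa_j)^\alpha=1$, property~\eqref{eq:scale} gives $\Delta_j\ge0$. Moreover, $\varphi(s)=s^\alpha-1+o(1)$ as $s\to\infty$, so $\Delta_j(s)\to1$. Thus $\Psi$ is continuous and positive on the plane $u_1+u_2+u_3=-1$, and its lower limit at infinity there is at least $\min_jk_j$. This proves~\eqref{eq:gap}.

Now suppose that a strategy of force $36-\epsilon$ holds $B$ to $1+w$, and put $q=\PP(|u|>s_0)$. Lemma~\ref{lem:tail} with $r=0$ gives $q\le C(\epsilon+w^+)$. Lemma~\ref{lem:test} gives $c\epsilon^\alpha(1-q)\le C(w^++q)$. Hence $\epsilon^\alpha\le C(w^++\epsilon)$. Since $\alpha<1$, this forces $w\ge c\epsilon^\alpha$ for small $\epsilon$.
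\end{proof}

\begin{lemma}\label{lem:Bbeta}
For small $\eta>0$, we have $V(36+\eta)\ge1-C\eta^\beta$.
\end{lemma}

\begin{proof}
Take $p=\beta$ and the test function with $\varphi'(s)=\min(s/\delta,1)^{\beta-1}$. Here $\delta>0$ is a small constant to be chosen, and we assume $\eta\le\delta$. Constants that depend on $\delta$ are written $C_\delta$. We have $s-\delta\le\varphi(s)\le s$, so $0<Z\le14s_0<6$. From the form of $M$,
\[
\Psi(u)=\sum_{i\ne j}k_i\,\varphi\Big(\frac{M_{ij}}{\lambda_i}\cdot\frac{u_i^-}{k_i}\Big)-\sum_j(1-k_j)\,\varphi\Big(\frac{u_j^+}{1-k_j}\Big).
\]
We need two lower bounds for $\Psi$ on the plane $u_1+u_2+u_3=\eta$.

First, \eqref{eq:scale} gives $\Psi(u)\ge J(u^-,u^+)$. If we reduce the coordinates of $u^+$ by a total of $\eta$, then Lemma~\ref{lem:jensen} applies. Since $\varphi'(s)\le(s/\delta)^{\beta-1}$, it follows that
\begin{equation}\label{eq:near}
\Psi(u)\ge-C_\delta\,\eta\,|u|^{\beta-1}.
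\end{equation}

Second, row $i$ of $M$ has two positive entries and $\ell^\beta$ norm $\lambda_i$. So there is a constant $\gamma>0$ with $\sum_jM_{ij}/\lambda_i\ge1+2\gamma$ for all $i$. Hence
\[
\Psi(u)\ge(1+2\gamma)\sum_iu_i^--2\delta-\sum_ju_j^+=\gamma(|u|-\eta)-\eta-2\delta.
\]
With $K=2(\gamma+3)/\gamma$, this gives
\begin{equation}\label{eq:far}
\Psi(u)\ge\tfrac\gamma2|u|\qquad\text{whenever }|u|>K\delta.
\end{equation}

Now suppose that a strategy of force $36+\eta$ holds $B$ to $1-d$, where $d\ge0$, and put $q=\PP(|u|>s_0)$. For $K\delta\le r\le s_0$, Lemma~\ref{lem:tail} gives $s_0q\le Cr\,\PP(|u|>r)$. Therefore, if $K\delta<s_0$,
\[
\E\big[|u|;\,K\delta<|u|\le s_0\big]+s_0q\ge\int_{K\delta}^{s_0}\PP(|u|>r)\,dr\ge cq\log\frac{s_0}{K\delta}.
\]
The constants $c$, $\gamma$ and $K$ depend on none of $\delta$, $\eta$ and the strategy. So we can fix $\delta$, once and for all, such that
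\[
\tfrac\gamma2\,\E\big[|u|;\,K\delta<|u|\le s_0\big]\ge6q.
\]
Combining this with \eqref{eq:near}, \eqref{eq:far} and Lemma~\ref{lem:test}, we get
\[
6q-C_\delta\,\eta\,\E|u|^{\beta-1}\le Z(q-d)\le6q-Zd.
\]
Lemma~\ref{lem:tail} with $r=0$ gives $\E|u|\le C\eta$. Since $0<\beta-1<1$, Jensen's inequality gives $\E|u|^{\beta-1}\le C\eta^{\beta-1}$. Hence $d\le C\eta^\beta$.
\end{proof}

We can now assemble the proof of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The statement about $\alpha$ and $\beta$ is part of Lemma~\ref{lem:matrix}.

Against $x^*$, an allocation of positive level scores exactly $1$, by Lemma~\ref{lem:level}. An allocation of level $0$ wins no battlefield and draws at most two. So $x^*$ holds $B$ to $1$. By Lemma~\ref{lem:phi}, the normalization of $\nu$ scores at least $1$ against every allocation of force $36$. Hence $V(36)=1$. Lemma~\ref{lem:tail} with $\eta=w=r=0$ shows that every optimal strategy of $A$ has $u=0$ almost surely. This proves part (1).

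Lemmas~\ref{lem:Aalpha} and~\ref{lem:Balpha} give $V(36-\epsilon)-1\asymp\epsilon^\alpha$. Lemmas~\ref{lem:Abeta} and~\ref{lem:Bbeta} give $1-V(36+\epsilon)\asymp\epsilon^\beta$. Since $W_3(t)=1-\frac13V(30/t)$, part (2) follows.
\end{proof}

\section{Payoffs of the game $ACB(1,t,3)$ near $t=\frac{30}{47}$}\label{sec:log}
In this section we study the right endpoint of the interval $(\frac35,\frac{30}{47})$. Inside this interval the game has a Nash equilibrium and $W_3=\frac56$, by~\cite[Theorem~5.3]{RZ17}.

\begin{theorem}\label{thm:log}
We have $W_3(\frac{30}{47})=\frac56$, and as $\epsilon\downarrow0$,
\[
\tfrac56-W_3\left(\tfrac{30}{47}+\epsilon\right)\asymp\frac1{\log(1/\epsilon)}.
\]
In the game $ACB(47,30,3)$, with draws split equally, $A$ has no optimal strategy. In particular, this game has no Nash equilibrium.
\end{theorem}

Intuitively, $A$ would like to mix $(10,15,22)$ and $(4,13,30)$ equally. But the entries $10$, $15$ and $30$ only draw against $B$'s largest possible entries, and exceeding them takes force that she does not have. She can spread the resulting loss over a geometric sequence of allocations, but she cannot remove it. This sequence plays the role of the arithmetic progressions in the two-battlefield equilibria of~\cite{GW50,RZ17}.

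\begin{lemma}\label{lem:Alog}
For small $\eta>0$, we have $V(47-\eta)\le\frac12+C/\log(1/\eta)$.
\end{lemma}

\begin{proof}
Put $d_l=5^{-l}$, and let $L$ be the largest integer with $d_L\ge2\eta$. Player $A$ uses
\[
x^0=(10+\eta,\ 15+\eta,\ 22-3\eta)
\]
with probability $\frac{L+1}{2L+1}$, and each of
\[
x^l=(4+d_l,\ 13-d_l-2\eta,\ 30+\eta),\qquad1\le l\le L,
\]
with probability $\frac1{2L+1}$. Player $B$ can score only on battlefield $3$ against $x^0$, and only on battlefields $1$ and $2$ against the others.

If $y_3\ge22-3\eta$, then $y_1\le4+\frac32\eta$ and $y_2\le8+3\eta$. So $B$ scores nothing against $x^1,\dots,x^L$.

If $y_3<22-3\eta$, then $B$ scores nothing against $x^0$. To score more than $1$ against $x^l$, he needs $y_1\ge4+d_l$ and $y_2\ge13-2d_l$. By~\eqref{eq:pairs}, this forces $13-y_2\in[d_l/2,2d_l]$. These intervals are disjoint, so it happens for at most one $l$.

In both cases the expected score is at most $\frac{L+1}{2L+1}=\frac12+\frac1{4L+2}$.
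\end{proof}

\begin{lemma}\label{lem:Blog}
Let $0\le\eta\le\frac12$, and suppose that a strategy of force $47-\eta$ holds $B$ to $\frac12+w$. Then $w>0$. If $\eta>0$, then $w\ge c/\log(1/\eta)$.
\end{lemma}

\begin{proof}
Say that $x$ has \emph{type I} if $x_1>10$, and \emph{type II} if $x_1>0$, $x_2>10$ and $x_3>30$. Add the scores of $(0,0,30)$ and $(10,10,10)$ against $x$. If $x_3<30$, the first of these wins battlefield $3$. Otherwise $x_1<10$, and the second wins battlefield $1$. The total is exactly $1$ if $x$ has one of the two types, and it is at least $\frac32$ if not.

It follows that $w\ge0$, and that $x$ has neither type with probability at most $4w$. Considering the two allocations separately, we see that each type has probability at most $\frac12+w$. So each has probability at least $\frac12-5w$.

We now discard four further events, one for each row of the table below, working from top to bottom. In each row, $y$ wins the indicated battlefield against every allocation of the indicated type that has not yet been discarded. This already gives $y$ an expected score of at least $\frac12-Cw$. On the event in the last column, $y$ scores at least $\frac12$ against an allocation of the other type. That event therefore has probability at most $Cw$, and we discard it.
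\[
\begin{array}{c|c|c|c}
y&\text{battlefield}&\text{won against}&\text{event discarded}\\\hline
(8,11,11)&1&\text{type II, as }x_1<7&\text{type I, }x_2<11\\
(2,2,26)&3&\text{type I, as }x_3<26&\text{type II, }x_1<2\\
(0,15,15)&2&\text{type II, as }x_2<15&\text{type I, }x_2\le15\\
(4+\frac\eta2,4+\frac\eta2,22-\eta)&3&\text{type I, as }x_3<22-\eta&\text{type II, }x_1<4+\frac\eta2
\end{array}
\]
Let $G$ be the event that $x$ has type II and has not been discarded. Then $\PP(G)\ge\frac12-Cw$. On $G$ we have $x_1\ge4+\frac\eta2$ and $x_1+x_2<17-\eta$. So $d=13-x_2$ satisfies
\[
\tfrac32\eta<d<3\qquad\text{and}\qquad x_1<4+d.
\]

Let $h=3\cdot2^{-l}$ with $l\ge1$, and let $B$ play $y=(4+2h,\,13-h,\,13-h)$. On $G$ he wins at least one of the first two battlefields, because $y_1+y_2>17$. He wins both if $h<d\le2h$. Hence
\[
\PP\big(G\text{ and }3\cdot2^{-l}<d\le3\cdot2^{1-l}\big)\le Cw\qquad\text{for all }l\ge1.
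\]
These events partition $G$. If $w=0$, they are all null, which contradicts $\PP(G)\ge\frac12$. If $\eta>0$, at most $2+\log_2(1/\eta)$ of them are nonempty, so $\frac12\le Cw\log(1/\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Lemmas~\ref{lem:Alog} and~\ref{lem:Blog} give $V(47-\eta)-\frac12\asymp1/\log(1/\eta)$, which is the stated estimate for $W_3$. Since $V$ is nonincreasing, $V(47)\le\frac12$. By Lemma~\ref{lem:Blog} with $\eta=0$, no strategy of force $47$ holds $B$ to $\frac12$. So $V(47)=\frac12$, and $A$ has no optimal strategy.
\end{proof}

\section{Open problems}\label{sec:open}
Theorem~\ref{thm:main} gives the order of $W_3(t)-\frac23$ but not its fine structure. Do the ratios $(\frac23-W_3(\frac56+\epsilon))/\epsilon^\alpha$ and $(W_3(\frac56-\epsilon)-\frac23)/\epsilon^\beta$ converge, or do they oscillate? Our estimates show that $W_3$ is continuous at $\frac56$, but they allow small jumps arbitrarily close to that point. We also expect $\alpha$ and $\beta$ to be irrational, and we have no proof of this.

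A second problem is to describe the set of ratios $t$ for which $ACB(1,t,3)$ has no Nash equilibrium. By Theorem~\ref{thm:log}, this set is nonempty. Is it infinite? Can it contain an interval?

Finally, the cascade in Section~\ref{sec:power} depends on $A$ having a pure optimal strategy against which $B$ can almost win an extra battlefield in several different ways. Does this happen for any $n\ge4$, and if so, which exponents appear?

\end{document}
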